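# A Short Proof of Zaslavski's Convergence Theorem for String-Averaging with a Countable Family of Operators

Claude

*Autonomous unpublished manuscript*

A. J. Zaslavski proved that inexact string-averaging iterates in a normed space converge to a common fixed point of countably many continuous quasi-nonexpansive operators, uniformly over bounded starting points and admissible weights. He assumed that a common fixed point exists, that the operators satisfy a uniform decrease condition, that one of them has a range with boundedly compact closure, that the errors are summable, and that the weights satisfy a divergence condition. We give a short, self-contained proof under the same assumptions, based on a single monotone sequence of numbers. It handles errors inside the strings and errors in the final average at the same time. His results on small nonsummable errors, which require a bounded solution set and eventual positive lower bounds on the weights, follow.

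*Keywords:* Common fixed point, inexact orbit, normed space, quasi-nonexpansive mapping, string-averaging.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

## 1. Introduction

A common fixed point problem asks for a point that every operator of a given family leaves fixed. When the operators are metric projections, this is the convex feasibility problem [3]. The classical algorithms either apply the operators one after another or average their values. The string-averaging method of Censor, Elfving and Herman [4] does both: it composes the operators along several finite strings and averages the endpoints.

Averages with variable weights, subject to a divergence condition, were studied by Aharoni and Censor [1]. Countable families of convex sets were treated by Combettes [5] and, for string-averaging in Euclidean space, by Kong, Pajoohesh and Herman [7]. Barshad and Censor [2] recently studied a modular scheme for infinitely many operators in Hilbert space, under a different control condition.

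The work closest to ours is that of Zaslavski [8], who passed to quasi-nonexpansive operators in an arbitrary normed space. Under the assumptions recalled in Sections 2 and 3, his main result [8, Theorem 3.1] gives convergence in the presence of summable errors. It also gives, for each accuracy, one iteration count that works for all admissible orbits. Its proof starts from an $\epsilon$–$\delta$ regularity lemma, chooses a chain of six constants, and shows by two nested contradiction arguments that every orbit approaches the solution set within a prescribed time window. The argument is then repeated to allow errors inside the strings [8, Theorem 5.1].

Here both theorems are obtained from one direct argument. Let $r_n$ be the supremum, over all orbits, of the distance from the $n$th iterate to the solution set, plus the sum of the remaining error bounds. This sequence is nonincreasing, so its decrements are summable, whereas the weights are not. At suitable times, therefore, a nearly worst orbit makes almost no progress, and the relevant strings hardly move. Any cluster point of the iterates selected in this way is a common fixed point, which forces $r_n\to0$. Uniformity is built into the definition of $r_n$, so the regularity lemma, the chain of constants and the time window are not needed. On the other hand, we do not express the iteration count through auxiliary constants, as the proof in [8] does.

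Several ingredients are borrowed. Absorbing summable errors into a tail sum and comparing decrements with a divergent series are standard devices for a single quasi-Fejér sequence; see [3, 6]. The estimate along the initial part of a string, the way compactness is combined with continuity, and the restart argument of Section 4 are adapted from [8]. Our contribution is to apply the single-sequence argument to the supremum over all orbits, with one inequality accounting for all errors. No result from the cited papers is used in the proofs.

## 2. Preliminaries

Throughout, $(X,\|\cdot\|)$ is a normed space, not necessarily complete. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\rho(x,C)=\inf_{y\in C}\|x-y\|$.

The standing assumptions are those of [8]. The mappings $P_k:X\to X$, $k=1,2,\dots$, are continuous, the set $F=\bigcap_{k\ge1}\operatorname{Fix}(P_k)$ of their common fixed points is nonempty, and

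$$\|P_k(x)-z\|\le\|x-z\|\qquad(k\ge 1,\ x\in X,\ z\in\operatorname{Fix}(P_k)).\tag{1}$$

They satisfy the following uniform decrease condition.

**(A)** Given $L,\gamma>0$, there is $\delta>0$ such that, for all $k\ge1$, $x\in B(0,L)$ and $z\in\operatorname{Fix}(P_k)\cap B(0,L)$,

$$\|x-P_k(x)\|\ge\gamma\quad\Longrightarrow\quad\|x-z\|-\|P_k(x)-z\|\ge\delta.$$

Finally, for some index $s_0$,

$$\operatorname{cl}(P_{s_0}(X))\cap B(0,r)\ \text{ is compact for all } r>0.\tag{2}$$

Since $F$ is closed and contained in $P_{s_0}(X)$, its closed bounded subsets are compact. In particular, every point of $X$ has a nearest point in $F$.

An *index vector* is a nonempty finite sequence $t=(t_1,\dots,t_{|t|})$ of positive integers. Let $\Omega(p,d)$ be the set of index vectors in which $p$ occurs at some position $j\le d$. A *weight function* $w$ is a finitely supported probability distribution on the index vectors, and $w(S)=\sum_{t\in S}w(t)$. Sums over $t$ below run over $\operatorname{supp}(w)$. An exact step of the algorithm sends $x$ to

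$$P_w(x)=\sum_t w(t)\,P_{t_{|t|}}\cdots P_{t_1}(x).$$

For $e\ge0$, we call $x'$ a *$(w,e)$-successor* of $x$ if there are strings of points $y^t_0=x,\ y^t_1,\dots,y^t_{|t|}$, one for each $t\in\operatorname{supp}(w)$, whose errors

$$\eta^t_j=\|y^t_j-P_{t_j}(y^t_{j-1})\|,\qquad \eta=\Big\|x'-\sum_t w(t)\,y^t_{|t|}\Big\|$$

satisfy

$$\eta+\sum_{j=1}^{|t|}\eta^t_j\le e\qquad\text{for every }t\in\operatorname{supp}(w).\tag{3}$$

This covers both error models of [8]. Let $\Delta\ge0$ and let $\bar q$ be a positive integer.

**(I)** $\|x'-P_w(x)\|\le\Delta$. Using exact strings, we obtain (3) with $e=\Delta$.

**(II)** Every $t\in\operatorname{supp}(w)$ has $|t|\le\bar q$, and the strings can be chosen so that $\eta$ and all the $\eta^t_j$ are at most $\Delta$. Then (3) holds with $e=(\bar q+1)\Delta$.

In [8] the error condition in (II) is written $(x',\lambda)\in A(x,w,\Delta)$. The number $\lambda$ only records the longest move within the strings and imposes no restriction.

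For $z\in F$, define the *decrease* along the string $t$ by

$$D_t(z)=\sum_{j=1}^{|t|}\Big(\|y^t_{j-1}-z\|-\|P_{t_j}(y^t_{j-1})-z\|\Big).$$

Every term of this sum is nonnegative by (1).

**Lemma 2.1.** *If $x'$ is a $(w,e)$-successor of $x$ and $z\in F$, then all the points $y^t_j$ lie in $B(z,\|x-z\|+e)$, and*

$$\|x'-z\|+\sum_t w(t)D_t(z)\le\|x-z\|+e.\tag{4}$$

*In particular, $\rho(x',F)\le\rho(x,F)+e$.*

**Proof.** The triangle inequality gives

$$\|y^t_j-z\|+\Big(\|y^t_{j-1}-z\|-\|P_{t_j}(y^t_{j-1})-z\|\Big)\le\|y^t_{j-1}-z\|+\eta^t_j.$$

Summing along an initial part of the string proves the first assertion. Summing along the whole string gives

$$\|y^t_{|t|}-z\|+D_t(z)\le\|x-z\|+e-\eta.$$

Average over $t$ and use $\|x'-z\|\le\eta+\sum_t w(t)\|y^t_{|t|}-z\|$ to obtain (4). Dropping the sum in (4) and taking the infimum over $z\in F$ gives the last assertion. □

Section 3 treats summable errors and recovers Theorems 3.1 and 5.1 of [8]. Section 4 treats small nonsummable errors and recovers Theorems 4.1 and 6.1 of [8]. As in the proofs there, the conditions on errors and string lengths are imposed from the step $i=0$ onward, since otherwise nothing would bound $x_1$.

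## 3. The first result

**Theorem 3.1.** *Let the standing assumptions hold, let $M>0$ satisfy $F\cap B(0,M)\ne\emptyset$, and let $\{e_i\}_{i\ge0}\subset[0,\infty)$ be summable. For each integer $s\ge1$, let $d_s$ be a positive integer and let $\{a_{i,s}\}_{i\ge0}\subset[0,\infty)$ satisfy $\sum_i a_{i,s}=\infty$.*

*Call $\{x_i\}_{i\ge0}$ an orbit if $x_0\in B(0,M)$ and each $x_{i+1}$ is a $(w_i,e_i)$-successor of $x_i$, for some weight functions $w_i$ with*

$$w_i(\Omega(p,d_s))\ge a_{i,s}\qquad(i\ge0,\ 1\le p\le s).\tag{5}$$

*Then there is a nonincreasing sequence $r_n\to0$ such that every orbit converges to some $x_*\in F$ and satisfies*

$$\|x_n-x_*\|\le2r_n\qquad(n\ge0).$$

**Proof.** We may assume that an orbit exists, so that $a_{i,s}\le1$ by (5). Fix $\bar z\in F\cap B(0,M)$ and put $E_n=\sum_{i\ge n}e_i$. By Lemma 2.1, all iterates and string points of all orbits lie within $R=2M+E_0$ of $\bar z$. A point of $F$ nearest to an iterate then lies within $2R$ of $\bar z$. So all these points belong to $B(0,L)$, where $L=M+2R$. Define

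$$r_n=E_n+\sup\{\rho(x_n,F):\ \{x_i\}\text{ is an orbit}\}.$$

These numbers are finite, and they are nonincreasing by Lemma 2.1. We show that their limit $r$ is zero.

Fix $s\ge1$, and let $\delta_s\in(0,1/s]$ be given by (A) for $L$ and $\gamma=1/(sd_s)$. Since $\sum_n(r_n-r_{n+1})$ converges and $\sum_n\delta_sa_{n,s}$ diverges, some $n\ge s$ satisfies $r_n-\delta_sa_{n,s}<r_{n+1}$. By the definition of $r_{n+1}$, there is an orbit with

$$r_n-\delta_sa_{n,s}<E_{n+1}+\rho(x_{n+1},F).$$

Put $u_s=x_n$ and let $z$ be a point of $F$ nearest to $u_s$. Applying (4) to the step from $x_n$ to $x_{n+1}$, we get

$$r_n+\sum_t w_n(t)D_t(z)<E_n+\rho(u_s,F)+\delta_sa_{n,s}.$$

The sum is nonnegative and $E_n+\rho(u_s,F)\le r_n$. Hence

$$r<\rho(u_s,F)+E_s+\frac1s\qquad\text{and}\qquad\sum_t w_n(t)D_t(z)<\delta_sa_{n,s}.\tag{6}$$

Let $p\le s$. By (5) and the second inequality in (6), some $t\in\operatorname{supp}(w_n)\cap\Omega(p,d_s)$ has $D_t(z)<\delta_s$. Each term of $D_t(z)$ is then less than $\delta_s$, so by (A) every operator in this string moves its argument by less than $1/(sd_s)$. Choose $j\le d_s$ with $t_j=p$ and put $v_{s,p}=y^t_{j-1}$. Both $v_{s,p}$ and $P_p(v_{s,p})$ are reached from $u_s$ by at most $d_s$ such moves, together with errors of total size at most $e_n\le E_s$. Thus

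$$v_{s,p},\ P_p(v_{s,p})\in B\Big(u_s,\ \frac1s+E_s\Big)\qquad(1\le p\le s).\tag{7}$$

Now let $s\to\infty$. The sequence $\{u_s\}$ is bounded, so (2) and (7) with $p=s_0$ show that it has a subsequence converging to some $u\in X$. For each fixed $p$, (7) gives $v_{s,p}\to u$ and $P_p(v_{s,p})\to u$ along this subsequence. By continuity, $P_p(u)=u$. Hence $u\in F$, and the first inequality in (6) yields $r=0$.

Finally, take any orbit and let $z_n\in F$ be nearest to $x_n$. By (4),

$$\|x_k-z_n\|\le\rho(x_n,F)+E_n\le r_n\qquad(k\ge n).$$

So $\|x_k-x_n\|\le2r_n$ for $k\ge n$, and the orbit is a Cauchy sequence. The bounded sequence $\{z_n\}\subset F$ has a cluster point $x_*\in F$. Since $\|x_n-z_n\|\to0$, this is also a cluster point of the orbit, and therefore its limit. Letting $k\to\infty$ gives $\|x_*-x_n\|\le2r_n$. □

**Corollary 3.2.** *Let the standing assumptions hold, and let $M$, $d_s$, $a_{i,s}$ be as in Theorem 3.1. Let $\{\Delta_i\}_{i\ge0}\subset[0,\infty)$ be summable, let $\bar q$ be a positive integer, and let $\epsilon>0$. Then there is a positive integer $n$ with the following property.*

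*Suppose that $x_0\in B(0,M)$, that the weight functions $w_i$ satisfy (5), and that each $x_{i+1}$ is obtained from $x_i$ by (I) or (II) with $w=w_i$ and $\Delta=\Delta_i$. Then $\{x_i\}$ converges to a point $z\in F$, and $\|x_i-z\|\le\epsilon$ for all $i\ge n$.*

**Proof.** Apply Theorem 3.1 with $e_i=(\bar q+1)\Delta_i$ and choose $n\ge1$ with $2r_n\le\epsilon$. □

With model (I), which places no bound on string lengths, this is [8, Theorem 3.1]. With model (II) and $d_s=\bar q$, it is [8, Theorem 5.1].

## 4. The second result

**Theorem 4.1.** *Let the standing assumptions hold, let $M>1$ satisfy $F\subset B(0,M-1)$, and let $\epsilon\in(0,1)$. For each integer $p\ge1$, let $a_p>0$ and let $b_p,d_p$ be positive integers. Then there are $e\in(0,\epsilon)$ and a positive integer $n$ with the following property.*

*Suppose that $x_0\in B(0,M)$, that each $x_{i+1}$ is a $(w_i,e)$-successor of $x_i$, and that*

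$$w_i(\Omega(p,d_p))\ge a_p\qquad(p\ge1,\ i\ge b_p).\tag{8}$$

*Then $\rho(x_i,F)<\epsilon$ for all $i\ge n$.*

**Proof.** We restart the algorithm at regular intervals, as in [8]. Apply Theorem 3.1 with $e_i=2^{-i}$, with $\max_{p\le s}d_p$ in place of $d_s$, and with

$$a_{i,s}=\begin{cases}\min_{p\le s}a_p,& i\ge\max_{p\le s}b_p,\\ 0,&\text{otherwise.}\end{cases}$$

Choose $n\ge1$ with $2r_n\le\epsilon/2$ and put $e=\min\{2^{-n},\ \epsilon/(2n)\}$.

Let $\{x_i\}$ and $\{w_i\}$ be as in the statement. By (8), every shifted sequence $\{w_{k+i}\}_{i\ge0}$ satisfies (5) for these data. If $x_k\in B(0,M)$, then $x_k,\dots,x_{k+n}$, continued by exact steps, is therefore an orbit in the sense of Theorem 3.1. It follows that $\rho(x_{k+n},F)\le\epsilon/2$, and so $x_{k+n}\in B(0,M)$.

By induction, $\rho(x_{mn},F)\le\epsilon/2$ for all $m\ge1$. For $0\le j<n$, Lemma 2.1 now gives

$$\rho(x_{mn+j},F)\le\epsilon/2+je<\epsilon.\qquad\square$$

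Model (I) with $\Delta=e$ gives [8, Theorem 4.1]. Model (II) with $d_p=\bar q$ and $\Delta=e/(\bar q+1)$ gives [8, Theorem 6.1].
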